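\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,enumerate,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\Dep}{\mathrm{Dep}}

\begin{document}

\title{Sparse Recovery with Shallow Circuits:\\ An Exact Tradeoff Between Samples and Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mutual information determines how many samples are needed to find the $K$ variables, out of $D$, on which an observation depends. We show that it also determines how much computation is needed when the decoder is a Boolean circuit of small depth. For every finite symmetric observation model with conditionally IID variables, fixed $K$ and $N=c\log D$ samples, we give a single-letter formula $\kappa(c)$ for the exponent of the circuit size. Circuits of size $D^{\kappa(c)+\epsilon}$ and constant depth recover the support. Circuits of size $D^{\kappa(c)-\epsilon}$ and depth $o(\log D/\log\log D)$ recover none of it. No hardness assumption is used. For linear regression with correlated and noisy Gaussian variables and growing sparsity, we find the sharp sample threshold of shallow circuits of polynomial size. It lies strictly above the information-theoretic threshold.
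\end{abstract}

\section{Introduction}

Suppose that an observation $Y$ depends on the variables $X=(X_1,\ldots,X_D)$ only through those in an unknown salient set $S$ of size $K$,
\begin{equation}\label{eq:markov}
P(Y|X)=P(Y|X_S),
\end{equation}
and that $S$ is to be found from $N$ samples. Aksoylar and Saligrama \cite{AS} studied this problem for general observation models, with variables that are IID given a latent parameter $\theta$. For fixed $K$ and a known model, their sample complexity formula reduces to
\begin{equation}\label{eq:it}
N\,I(X_S;Y|\theta)>K\log D .
\end{equation}
Their decoder examines all $\binom DK$ sets. The practical algorithms they tested needed many more samples, which they read as room for better algorithms. This leaves a basic question: how much of such a gap can be closed, and at what cost?

Linear regression illustrates the difficulty. At high signal-to-noise ratio, lasso needs about $2K\log D$ samples \cite{wainwright}, far more than \eqref{eq:it} requires. The region in between is believed to be computationally hard \cite{GZ}.

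We answer the question for decoders that are circuits of small depth. The answer is governed by the numbers $\Delta_j$ given by
\begin{equation}\label{eq:highlevel}
\Delta_j\log D\approx j\log D-N\,I(X_A;Y|\theta),\qquad A\subseteq S,\ |A|=j .
\end{equation}
About $D^{\Delta_j}$ tuples of $j$ irrelevant variables fit the observations as well as $j$ salient ones do. Condition \eqref{eq:it} says that the sequence $\Delta_0,\ldots,\Delta_K$ ends below zero. We show that the cost of decoding is set by how high it rises on the way: up to a factor of two and an additive constant, the exponent of the circuit size is $\max_j\Delta_j$. The exact exponent involves one auxiliary random variable.

\subsection{Related Work and Contributions}

Mutual information formulas for this problem go back to \cite{malyutov} and were extended and sharpened in \cite{AS,AAS,SC,CS}. These formulas place no limit on the decoder.

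{\bf An exact computational exponent:} Theorem \ref{thm:main} gives matching upper and lower bounds on circuit size for every finite model in our setting, at all but finitely many sampling rates above \eqref{eq:it}. The closest results concern subgraph isomorphism. Rossman \cite{rossman} proved average-case lower bounds for $k$-clique, Li, Razborov and Rossman \cite{LRR} extended them to all patterns, and Rosenthal \cite{rosenthal} matched their exponent up to an additive constant. Our converse starts from Rossman's idea of tracking the part of a planted object on which each gate depends. We add an entropy argument at the gate where two such parts meet. This accounts for noise and makes the exponent exact.

{\bf A sharp threshold for regression:} Evidence for hardness in regression and group testing has come from the overlap gap property \cite{GZ} and from low-degree bounds for detection \cite{FP,CGHWZ}. Gamarnik, Mossel and Zadik \cite{GMZ} derived circuit lower bounds for planted problems from the sharpness of their statistical thresholds. Theorem \ref{thm:linear} locates the threshold of shallow polynomial-size circuits for regression, including its constant. We know of no earlier circuit lower bound that does so.

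{\bf Optimality of hashing:} Our decoder merges lists of candidates by random bucketing. For a single planted pair, Dubiner \cite{dubiner} characterized the best bucketing schemes in information-theoretic terms. Our converse shows that repeated bucketing is optimal among all shallow circuits. Blockwise codebooks come from \cite{MO,BDGL}, and our circuits adapt hashed routing \cite{ranade} and incremental joins \cite{NRR}. The three information terms in our formula form the region of tension of \cite{PP}. We use its tensorization argument, together with the change of measure of \cite{TW}.

\subsection{Problem setup}

\textbf{Notation.} Samples are the rows of the $N\times D$ matrix $X^N$, and $X_k^N$ is its $k$-th column. Logarithms are natural. Limits are taken as $D\to\infty$, and w.h.p.\ means with probability $1-o(1)$.

\textbf{Decoders.} A decoder is a circuit of NOT gates and unbounded fan-in AND and OR gates, whose $D$ outputs indicate an estimate $\hat S$. Each input may be \emph{any} Boolean function of $(X_k^N,Y^N,\theta^N)$ for a single $k$. Thus all processing of individual columns is free, and so is the latent parameter. The \emph{size} is the number of wires, including the $D$ outputs. A sequence of decoders is \emph{shallow} if its depth is $o(\log D/\log\log D)$. We measure partial success by the overlap
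\[ \ov=|\hat S\cap S|\,/\,|\hat S\cup S| . \]

\section{Recovery and Size Bounds}

We use the assumptions of \cite{AS}, with a known observation model and IID samples.
\begin{enumerate}[({A}1)]
\item \textbf{Uniform support:} $S$ is uniform among the sets of size $K$ and independent of $(X^N,\theta^N)$.
\item \textbf{Markov property:} Given $X_S$, the observation $Y$ is independent of $(X,\theta)$.
\item \textbf{Conditionally IID variables:} In each sample, $X_1,\ldots,X_D$ are IID given a fresh draw of $\theta$. Values of $\theta$ that give the same law are identified.
\item \textbf{Symmetry:} $P(Y|X_S)$ is the same symmetric function of its $K$ arguments for every $S$.
\end{enumerate}
In this section $K$ and the model are fixed, the alphabets of $\theta$, $X_k$ and $Y$ are finite, and $N=\lfloor c\log D\rfloor$.

\subsubsection*{The Information Profile}

Write $V=(\theta,Y)$ and $h=H(X_1|\theta)$. For $A\subseteq S$ with $|A|=j$, put
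\[ I_j=I(X_A;Y|\theta)=jh-H(X_A|V),\qquad \Delta_j=j-cI_j . \]
The salient variables are exchangeable given $V$, so $\Delta_j$ is concave in $j$, with $\Delta_0=0$. We call $c$ \emph{admissible} if $\Delta_K<0$ and $\Delta_j\ne0$ for all $j\geq1$. The first condition is \eqref{eq:it}, and the second removes fewer than $K$ further values. Let $j^*$ be the first index with $\Delta_{j^*}<0$.

\subsubsection*{The Cost of a Merge}

A \emph{merge} is a triple of disjoint sets $A_0,A_1,A_2\subseteq S$, of sizes $k_0,k_1,k_2$ with sum $k$. It represents combining candidates for $A_0\cup A_1$ with candidates for $A_0\cup A_2$. It \emph{crosses} $m$ if
\[ k_0+k_1\le m,\qquad k_0+k_2\le m,\qquad k>m . \]
For a finite random variable $U$, jointly distributed with $(X_S,V)$ in any way, define
\begin{align*}
T_1&=I(U;X_{A_2}|X_{A_0},X_{A_1},V),\\
T_2&=I(U;X_{A_1}|X_{A_0},X_{A_2},V),\\
T_3&=I(X_{A_1};X_{A_2}|X_{A_0},V,U).
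\end{align*}
The cost of the merge is
\begin{equation}\label{eq:cost}
\Gamma(k_0,k_1,k_2)=\min_U\,\max\big\{\Delta_{k_0+k_1}+cT_1,\ \ \Delta_{k_0+k_2}+cT_2,\ \ \Delta_k+cT_3\big\}.
\end{equation}
By the support lemma \cite[Appendix C]{EK}, $U$ needs at most two more values than $(X_S,V)$. The minimum is therefore a finite-dimensional problem.

\subsection{Recovery Conditions and Size Bounds}

Our main result is the following.

\begin{theorem}\label{thm:main}
Assume (A1)--(A4) and let $c$ be admissible. Define
\begin{equation}\label{eq:kappa}
\kappa(c)=\max\Big\{1,\ \max_{1\le m<j^*}\ \min_{\text{merges crossing }m}\Gamma(k_0,k_1,k_2)\Big\}.
\end{equation}
For every $\epsilon>0$:
\begin{enumerate}[(a)]
\item There are decoders of constant depth and size $O(D^{\kappa(c)+\epsilon})$ with $\Pr[\hat S\ne S]\to0$. Their inputs are just the bits of $(X^N,Y^N)$.
\item Every shallow sequence of decoders of size at most $D^{\kappa(c)-\epsilon}$ has $E[\ov]\to0$.
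\end{enumerate}
\end{theorem}

The next theorem estimates $\kappa$ without auxiliary variables.

\begin{theorem}\label{thm:peak}
Let $\Delta^*=\max_{0\le j\le K}\Delta_j$. Then $\Delta^*/2\le\kappa(c)\le\Delta^*+1$. Moreover, Theorem \ref{thm:main}(b) holds with $\Delta^*/2$ in place of $\kappa(c)$ for arbitrary alphabets, provided $I_K<\infty$.
\end{theorem}

\textbf{Interpretation.} An input sees one column, but a tuple cannot be recognized as salient until it has $j^*$ columns. So for each $m<j^*$, some gate must combine two sets of at most $m$ salient columns into a larger set. The variable $U$ labels the bucket in which the two sets meet. The first two terms of \eqref{eq:cost} count the placements of candidates into buckets, and the third counts the pairs that share a bucket. In the converse, $U$ is built from the identity of the gate.

\textbf{Two thresholds.} Recovery becomes possible at $c=K/I_K$. If $c>1/I_1$, then $j^*=1$ and $\kappa(c)=1$: columns can be tested one at a time. Formula \eqref{eq:kappa} describes the tradeoff between these two points.

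\section{Applications}

\subsection{Sparse linear regression}

We take the correlated and noisy Gaussian model of \cite{AS}, with equal coefficients and unit-variance variables:
\[ X_k=\sqrt\rho\,\theta+\sqrt{1-\rho}\,G_k,\qquad Y=\sqrt{\lambda/K}\sum_{k\in S}X_k+W . \]
The decoder sees $X_k+\sqrt\nu\,G_k'$ in place of $X_k$. Here $\theta,G_k,G_k',W$ are independent standard Gaussians, and $\rho\in[0,1)$, $\nu\ge0$, $\lambda>0$ are fixed. Put
\[ r=\frac{1-\rho}{1-\rho+\nu}\cdot\frac{(1-\rho)\lambda}{1+(1-\rho)\lambda},\qquad
N_{\rm circ}=\frac{2K\log(D/K)}{r},\qquad N_{\rm inf}=\frac{2K\log(D/K)}{\log\frac1{1-r}} . \]
For the observed variables $I_j=-\frac12\log(1-rj/K)$. We now let the sparsity grow.

\begin{theorem}\label{thm:linear}
Fix $\epsilon,\delta\in(0,1)$, and let $K\to\infty$ with $K\le D^{1-\delta}$.
\begin{enumerate}[(a)]
\item If $N\ge(1+\epsilon)N_{\rm circ}$, a decoder of size $D$ has $E[\ov]\to1$.
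\item If $N\le(1-\epsilon)N_{\rm circ}$, every shallow sequence of decoders of polynomial size has $E[\ov]\to0$.
\item If $N\ge(1+\epsilon)N_{\rm inf}$, exhaustive search has $E[\ov]\to1$.
\end{enumerate}
\end{theorem}

Part (b) is the new statement. Parts (a) and (c) use standard arguments, correlation thresholding \cite{FRG} and information density thresholding \cite{SC}, and are included to exhibit the gap.

\subsection{Parities and noisy variables}

Let the variables be independent uniform signs, $K\ge2$, and $Y=W\prod_{k\in S}X_k$, where $W$ is an independent sign with mean $\varrho\in(0,1]$. This includes a noiseless parity whose variables are each flipped with probability $\nu<1/2$ before being observed. In that case $\varrho=(1-2\nu)^K$.

\begin{theorem}\label{thm:parity}
Let $c$ be admissible. If $\varrho=1$, then $\kappa(c)=\lceil K/2\rceil$. In general $\kappa(c)\ge K/(1+\varrho)$, and for even $K$ we have $\kappa(c)\to K/(1+\varrho)$ as $c\to\infty$.
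\end{theorem}

So meet-in-the-middle is optimal among shallow circuits for planted $K$-XOR. For large $K$, any fixed amount of variable noise nearly doubles the exponent. Since $\Delta^*=K-1$ for every $\varrho$, this effect is visible only through the auxiliary variable.

\subsection{Group testing}

Let $Y=\bigvee_{k\in S}X_k$, with IID Bernoulli variables such that $\Pr[Y=1]=1/2$. Then $I_j=\phi(j/K)$, where $\phi(x)=\log2-2^{-x}H_b(2^{x-1})$ and $H_b$ is the binary entropy. Here $\phi(1)=\log 2$ and $\phi'(0)=\log^22$. Take an admissible $c=\alpha K$ with $K$ large. If $\alpha>1/\log^22$, then $\kappa=1$. If $1/\log2<\alpha<1/\log^22$, then $\kappa=\Theta(K)$ by Theorem \ref{thm:peak}.

\section{Comparison with Information-Theoretic Bounds}

In the linear model, the gap that shallow polynomial-size circuits cannot close is
\[ \frac{N_{\rm circ}}{N_{\rm inf}}=\frac1r\log\frac1{1-r}. \]
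At $\lambda=100$ it takes the following values.
\begin{center}
\begin{tabular}{c|ccccc}
$(\rho,\nu)$ & $(0,0)$ & $(0.5,0)$ & $(0.9,0)$ & $(0,0.5)$ & $(0.5,0.5)$\\ \hline
$N_{\rm circ}/N_{\rm inf}$ & 4.66 & 4.01 & 2.64 & 1.63 & 1.37
\end{tabular}
\end{center}
The ratio always exceeds one, but it decreases with correlation and with variable noise. The gaps measured in \cite{AS} for lasso and support-OMP grow with both. Those experiments concern exact recovery with unknown signs and unobserved $\theta$, so the comparison is only qualitative. It suggests that the growth is a feature of those algorithms.

\section{Discussion}

For shallow circuits, the computational cost of support recovery is an information-theoretic quantity, computable from the law of one sample.

The bounds do not cover all algorithms. Methods with many sequential steps, such as convex programming and lattice reduction, lie outside the model. The depth restriction also matters for the exact exponent. For $K=2$, small $\varrho$ and large $c$, fast matrix multiplication finds a noisy parity in time $O(D^{1.62})$ \cite{valiant}, below the bound of Theorem \ref{thm:parity}. Exact exponents for continuous alphabets and for unknown coefficients are not established here.

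\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix}

\subsection*{A restriction lemma}

We use H\aa stad's switching lemma in the following form \cite[Section 4.4]{odonnell}. Leave each variable of a width-$t$ DNF or CNF free with probability $q$, and fix the others uniformly at random. Then the restricted function has decision tree depth above $t$ with probability at most $(5qt)^t$. The next lemma is a version for columns of a lemma from \cite{rossman,LRR}.

\begin{alemma}\label{lem:junta}
Fix $C,u,w$. Let $f$ be a function of $D$ columns with $O(1)$ output bits. Suppose it is computed by a shallow circuit of size $O(D^C)$ in which each input depends on one column. Let $J$ be a uniform set of $u$ positions. Put an independent draw from a law $Q$ at each position outside $J$, and give each position in $J$ a menu of $2^w$ independent draws. Let $f_J$ be the resulting function of the $u$ menu choices. Then, uniformly in $Q$ and in circuits with the given size and depth bounds,
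\[ \Pr[f_J\text{ depends on all $u$ choices}]\le D^{-u+o(1)} . \]
\end{alemma}

\begin{proof}
Give every position a menu, addressed by $w$ bits. For fixed menus, $f$ becomes a circuit on $wD$ bits, of size $O(D^C)$ and depth $d=o(\log D/\log\log D)$. Fix a small $\eta>0$, and put $q=D^{-\eta/d}$ and $t=\lceil2d(C+u)/\eta\rceil$. Then $2^t=D^{o(1)}$, and $5qt\le\sqrt q$ for large $D$.

Apply $d$ successive restrictions with parameter $q$. A gate whose inputs have decision trees of depth $t$ is a width-$t$ DNF or CNF. So, except with probability $O(D^Cq^{t/2})=O(D^{-u})$, every gate ends with a decision tree of depth $t$. In that case the restricted $f$ depends on $D^{o(1)}$ positions.

Except with probability $e^{-D^{\Omega(1)}}$, at least $D^{1-w\eta}/2$ positions have all their bits free. Choose $J$ uniformly among these positions and set the remaining free bits to zero. This produces the distribution of $f_J$. The probability that all of $J$ falls among the relevant positions is at most $D^{-u(1-w\eta)+o(1)}$, and $\eta$ is arbitrary.
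\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}: necessity bound}

Since the size is at least $D$, we may assume $\kappa-\epsilon\ge1$. Let $m$ attain the inner maximum in \eqref{eq:kappa}, and put $\kappa'=\kappa-\epsilon/2$.

\subsubsection*{Reduction to one index}

Append a circuit that outputs, in binary, the first element $\hat k$ of $\hat S$ in a given order. A selection tree of arity $D^{\epsilon/4}$ does this in constant depth, so the total size is $O(D^{\kappa'})$. Averaged over the order, $\Pr[\hat k\in S]\ge E[\ov]$. It suffices to prove $\Pr[\hat k\in S]\to0$ for every choice of orders.

Replace each gate by a chain of binary gates, and call the inputs and the resulting gates \emph{nodes}. There are $O(D^{\kappa'})$ nodes. Each new node is an AND or OR of some inputs of an original gate, so Lemma \ref{lem:junta} applies to every node.

\subsubsection*{Planting}

Given $V^N$, let $Q$ be the law of an irrelevant column, and draw a background matrix $B$ with $D$ independent columns from $Q$. Independently, draw the salient columns $\xi_1,\ldots,\xi_K$ from their joint law given $V^N$, and IID uniform positions $\pi_1,\ldots,\pi_K$. The positions are distinct w.h.p. In that case, writing each $\xi_a$ over column $\pi_a$ of $B$ generates the data.

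Call a position--column pair an \emph{item}. Let $Z_a=(\pi_a,\xi_a)$, and let $\bar Q$ be the law of an item with a uniform position and a column from $Q$. By the law of large numbers, there is an event $\mathcal T$ of probability $1-o(1)$ on which the positions are distinct and, for all $a$ and $A\subseteq\{1,\ldots,K\}$,
\begin{equation}\label{eq:typ}
Q(\xi_a)=e^{-Nh+o(N)},\qquad \frac{P(\xi_A|V^N)}{\prod_{a\in A}Q(\xi_a)}=e^{NI_{|A|}+o(N)} .
\end{equation}

For a node $g$ and a tuple $z$ of items with distinct positions, let $g[z]$ be the Boolean function that maps a subset of these items to the value of $g$ when that subset is written over $B$. Let $\Dep(g)\subseteq\{1,\ldots,K\}$ be the set of variables on which $g[Z]$ depends. Three facts are immediate:
\begin{itemize}
\item An input has $|\Dep(g)|\le1$.
\item The set of a gate is contained in the union of the sets of its children.
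\item If $\Dep(g)=A$, then $g[Z_A]$ depends on all its variables.
\end{itemize}

\subsubsection*{Each node responds to few tuples}

For $1\le j\le K$, let $\mathcal R(g,A,j)$ be the set of $j$-tuples $z$ such that $(Z_A,z)$ has distinct positions and $g[Z_A,z]$ depends on every variable of $z$. We claim that for each fixed integer $p\ge1$,
\begin{equation}\label{eq:moment}
E\big[\bar Q^{j}(\mathcal R(g,A,j))^p\ \big|\ V^N,Z\big]\le D^{-pj+o(1)} .
\end{equation}
The left side is the probability that $p$ independent tuples from $\bar Q^j$ all lie in $\mathcal R$. They occupy exactly $u$ positions with probability $O(D^{u-pj})$. Given the pattern of coincidences, these positions form a uniform set $J$. At each position of $J$, regard the background column and the sampled columns as entries of a menu of size $2^w>pj$. Let $f$ consist of the $2^{|A|}$ versions of $g$ in which a subset of $Z_A$ is hard-wired. If all $p$ tuples lie in $\mathcal R$, then $f_J$ depends on all its choices. Lemma \ref{lem:junta} now gives \eqref{eq:moment}.

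Taking $p=1$ and changing measure by \eqref{eq:typ}, we get for every node $g$ and nonempty $A$
\begin{equation}\label{eq:first}
\Pr[\Dep(g)=A,\ \mathcal T]\le D^{-\Delta_{|A|}+o(1)} .
\end{equation}
Taking $p$ large, Markov's inequality and a union bound show that w.h.p.
\begin{equation}\label{eq:small}
\bar Q^j(\mathcal R(g,A,j))\le D^{-j+o(1)}\quad\text{for all }g,A,j .
\end{equation}

\subsubsection*{No node crosses $m$}

We claim that w.h.p.\ all nodes have $|\Dep(g)|\le m$. Suppose not, and let $G$ be the first node that violates this, in a fixed topological order. It is a binary gate, and the sets of its children define a merge crossing $m$. There are finitely many merges. So along a subsequence there are a fixed merge and an event $\mathcal E$, with probability bounded away from zero, on which $\mathcal T$ and \eqref{eq:small} hold and the children of $G$ have the sets $A_0\cup A_1$ and $A_0\cup A_2$.

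Put $A=A_0\cup A_1\cup A_2$ and $\Omega=(V^N,B,G)$. The following entropies are computed under $P(\cdot|\mathcal E)$, whose relative entropy from $P$ is $O(1)$. On $\mathcal E$, \eqref{eq:typ} gives
\[ -\log P(Z_A|V^N,B)=Nkh+\Delta_k\log D+o(N). \]
Passing to $P(\cdot|\mathcal E)$ costs $O(1)$, and conditioning on $G$ costs at most $\kappa'\log D+O(1)$. Hence
\begin{equation}\label{eq:lower}
H(Z_A|\Omega)\ge Nkh+(\Delta_k-\kappa')\log D-o(N).
\end{equation}

By \eqref{eq:typ} and \eqref{eq:small}, each set $\mathcal R(g,\cdot,j)$ contains at most $e^{Njh+o(N)}$ tuples that can occur on $\mathcal E$. The node $G$ determines its children $G_1,G_2$. On $\mathcal E$ we have $Z_{A_0\cup A_1}\in\mathcal R(G_1,\emptyset,k_0+k_1)$ and $Z_{A_2}\in\mathcal R(G_2,A_0,k_2)$. Therefore
\begin{equation}\label{eq:upper}
H(Z_{A_0},Z_{A_1}|\Omega)\le N(k_0+k_1)h+o(N),\qquad H(Z_{A_2}|Z_{A_0},\Omega)\le Nk_2h+o(N).
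\end{equation}

Next let $t$ be an independent uniform row index. Let $\bar V$ and $\bar X_i$ be row $t$ of $V^N$ and of $\xi_{A_i}$. Define
\[ U=\big(t,\ \Omega,\ \pi_A,\ \xi_{A_0},\ \text{rows $1,\ldots,t-1$ of $\xi_{A_1}$ and $\xi_{A_2}$}\big). \]
The chain rule gives
\begin{align}
H(Z_{A_2}|Z_{A_0},Z_{A_1},\Omega)&\le k_2\log D+N\,H(\bar X_2|\bar X_0,\bar X_1,\bar V,U),\label{eq:sl1}\\
I(Z_{A_1};Z_{A_2}|Z_{A_0},\Omega)&\ge I(\xi_{A_1};\xi_{A_2}|\xi_{A_0},\pi_A,\Omega)\ge N\,I(\bar X_1;\bar X_2|\bar X_0,\bar V,U).\label{eq:sl2}
\end{align}
We expand the left side of \eqref{eq:lower} in two ways:
\begin{align*}
H(Z_A|\Omega)&=H(Z_{A_0},Z_{A_1}|\Omega)+H(Z_{A_2}|Z_{A_0},Z_{A_1},\Omega)\\
&=H(Z_{A_0},Z_{A_1}|\Omega)+H(Z_{A_2}|Z_{A_0},\Omega)-I(Z_{A_1};Z_{A_2}|Z_{A_0},\Omega).
\end{align*}
Inserting \eqref{eq:upper}--\eqref{eq:sl2} and dividing by $\log D$ yields
\begin{align}
\kappa'&\ge\Delta_k-k_2+ck_2h-c\,H(\bar X_2|\bar X_0,\bar X_1,\bar V,U)-o(1),\label{eq:c1}\\
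\kappa'&\ge\Delta_k+c\,I(\bar X_1;\bar X_2|\bar X_0,\bar V,U)-o(1).\label{eq:c3}
\end{align}
Inequality \eqref{eq:c1} also holds with the indices 1 and 2 exchanged, for the same $U$.

The rows are IID under $P$. So the law of $(\bar V,\bar X_0,\bar X_1,\bar X_2)$ has relative entropy $O(1/N)$ from the law of one sample. By the support lemma, $U$ can be replaced by a variable on a fixed finite alphabet without changing this law or the three right-hand sides. Pass to a subsequence along which the joint law converges. Under the law of one sample,
\[ \Delta_k-k_2+ck_2h=\Delta_{k_0+k_1}+c\,H(X_{A_2}|X_{A_0},X_{A_1},V). \]
So the limits of the three right-hand sides are the three terms in \eqref{eq:cost}. Thus $\kappa'\ge\Gamma(k_0,k_1,k_2)\ge\kappa$, a contradiction.

\subsubsection*{The output does not move}

We have $\Delta_j>0$ for $1\le j\le m$. By \eqref{eq:first}, w.h.p.\ none of the $O(\log D)$ bits of $\hat k$ has $1\le|\Dep|\le m$. By the claim just proved, they all have $\Dep=\emptyset$ w.h.p. Then $\hat k$ equals the output on $B$, which is independent of the positions. Hence $\Pr[\hat k\in S]\le K/D+o(1)$. \qed

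\subsection*{Proof of Theorem \ref{thm:main}: sufficiency bound}

We build a random circuit that succeeds w.h.p., and then fix its randomness. Fix a small $\gamma>0$ and a power of two $b\in[D^\gamma,2D^\gamma)$. Constants in exponents do not depend on $\gamma$.

\subsubsection*{Operations on lists}

A \emph{record} is a string of $O(\log D)$ bits, and so has a bounded number of base-$b$ digits. An \emph{array} is a sequence of polynomially many slots, each empty or holding a record. In the next lemma the probability is over the circuit only, and the circuit does not depend on the division into good and bad.

\begin{alemma}\label{lem:join}
For $1\le n\le D^{O(1)}$ there are random constant-depth circuits for the following tasks.
\begin{enumerate}[(i)]
\item \emph{Compaction.} Given an array of length $n'$, output an array of length at most $nb^2$ made of input records, with size $n'b^{O(1)}$. If some input record is good and at most $n$ distinct ones are bad, the output contains a good record with probability $1-O(1/b)$.
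\item \emph{Join.} Given two arrays of length at most $n$ whose records contain keys, call a pair of records with equal keys, one from each array, a match. Output an array of matches, with size $nb^{O(1)}$. If some match is good and at most $n$ distinct ones are bad, the output contains a good match with probability $1-O(1/b)$.
\end{enumerate}
\end{alemma}

\begin{proof}
\emph{Routing.} Index the slots by base-$b$ strings $x_1\cdots x_{\ell-1}$. Hash each key to $\ell$ digits $\varphi_1\cdots\varphi_\ell$ by looking up each of its digits in a separate random table and taking the XOR of the results. Two distinct keys agree in their first $t$ hash digits with probability $b^{-t}$.

For $t=1,\ldots,\ell$, the record from slot $x$ moves to the cell $(\varphi_1\cdots\varphi_t,\,x_t\cdots x_{\ell-1})$ of level $t$. A cell has at most $b$ predecessors and keeps the first record addressed to it, which takes $b^{O(1)}$ wires. Only $b^{t-1}$ slots can reach a given cell of level $t$. So, for a fixed input record, with probability at least $1-\ell/b$ no different key is addressed to a cell on its path. Every cell on the path then holds a record with its key.

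\emph{Compaction.} If $n'\le nb^2$, do nothing. Otherwise route with the whole record as key. Take $\ell'$ with $nb\le b^{\ell'}<nb^2$. Group the last-level cells by their first $\ell'$ digits, and keep the first record in each group. With probability $1-O(1/b)$, a fixed good record reaches its group and no bad record hashes to that group.

\emph{Filtering.} Route two arrays through two copies of the network, using the same hash. Mark a last-level cell if the copies hold the same key there. Going backwards in the first copy, mark a cell or slot if the next cell on its record's path is marked and holds the same key. Delete the unmarked records of the first array. Every survivor has a partner with the same key in the second array. A fixed record that has a partner survives with probability at least $1-2\ell/b$.

\emph{Join.} We maintain an array of candidates. Each is a record of the first array followed by a proposed prefix of its partner, initially empty. In each round, with fresh randomness, extend every candidate by all $b$ digits. Filter against the second array, using the pair (key, prefix) as the key, and then compact.

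After filtering, every candidate extends to a match. Call it good if it extends to a good match. At most $n$ distinct candidates are bad, since they extend to distinct bad matches. So some good candidate survives each round with probability $1-O(1/b)$. After a bounded number of rounds the prefixes are complete records.
\end{proof}

\subsubsection*{Typical tuples}

First estimate $\theta$ in each row from the first $\lceil\sqrt{\log D}\,\rceil$ entries of the row, using a table of size $D^{o(1)}$. By (A3), some estimate is wrong with probability at most $Ne^{-\Omega(\sqrt{\log D})}=o(1)$. So we may treat $V^N$ as known.

Split the rows into $L$ blocks of length $N_0=\lfloor N/L\rfloor$ and discard the remainder. Choose the constant $L$ so large that any Boolean function of one block of $V^N$ and of $K$ columns has a table of size $D^\gamma$.

We use typicality as in \cite[Chapters 2--3]{EK}, with its parameter small enough that the following two facts hold in each block, for any of the variables $F,F',F''$ that occur below.
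\begin{itemize}
\item For arbitrary sequences of $F$ and $F'$, a sequence drawn from $P(F''|F)$ is jointly typical with them with probability at most $e^{-N_0(I(F';F''|F)-\gamma)}$.
\item If $(F,F')$ is IID with the correct law, then w.h.p.\ one of $e^{N_0(I(F';F''|F)+\gamma)}$ independent such draws is jointly typical with it.
\end{itemize}

A \emph{tuple} is a record listing distinct positions together with their columns. It is \emph{typical} if in every block it is jointly typical with $V^N$, under the law of salient variables. Tables can check this. W.h.p.\ all salient tuples are typical, and we restrict to this event.

On this event, the law of $i$ salient columns has density at most $e^{N(I_i+O(\gamma))}$ with respect to $Q^i$. There are $O(D^{j-i})$ tuples of length $j$ with exactly $i$ salient columns. So if a nonnegative function of a $j$-tuple has mean $\mu$ on irrelevant columns, the expectation of its sum over these tuples is at most
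\begin{equation}\label{eq:transfer}
D^{\,j-\Delta_i+O(\gamma)}\mu .
\end{equation}
For the indicator of typicality, $\mu\le D^{-cI_j+O(\gamma)}$, and \eqref{eq:transfer} becomes $D^{\Delta_j-\Delta_i+O(\gamma)}$. By concavity, $\Delta_j<\Delta_i$ whenever $j\ge j^*$ and $i<j$. Thus for small $\gamma$, w.h.p.:
\begin{enumerate}[(P1)]
\item for $j<j^*$, there are at most $D^{\Delta_j+O(\gamma)}$ typical $j$-tuples;
\item for $j^*\le j\le K$, every typical $j$-tuple consists of salient columns.
\end{enumerate}

\subsubsection*{Merging}

If $j^*=1$, select a typical column and go to the last step. Otherwise we build arrays $\mathcal L_1,\mathcal L_2,\ldots$ such that $\mathcal L_j$ has length at most $D^{\Delta_j+O(\gamma)}$ and w.h.p.\ contains every ordered salient $j$-tuple. To get $\mathcal L_1$, delete the atypical columns and compact. Here we use (P1) and apply Lemma \ref{lem:join} once for each salient column, declaring only that column good.

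Suppose $\mathcal L_1,\ldots,\mathcal L_m$ are built, with $m<j^*$. Take a cheapest merge crossing $m$ and its optimal $U$. For each block and each value of $(V,X_{A_0})$ on that block, draw a codebook of
\[ M=\big\lceil e^{N_0(I(U;X_{A_1},X_{A_2}|X_{A_0},V)+\gamma)}\big\rceil \]
sequences from $P(U|X_{A_0},V)$. A tuple in $\mathcal L_{k_0+k_i}$, $i=1,2$, uses the codebook determined by $V^N$ and its first $k_0$ columns. It \emph{accepts} the indices of the codewords that are jointly typical with it and $V^N$ on that block.

The expected number of accepted indices is $O(e^{N_0(T_i+2\gamma)})$. Keep only the first $e^{N_0(T_i+3\gamma)}$ of them. For a salient $k$-tuple, w.h.p.\ its two parts accept a common index in every block, and no index of either part is discarded.

Make one copy of each tuple for each choice of an accepted index in every block. The key of the copy consists of these $L$ indices and the first $k_0$ positions. Tables compute the copies. The two resulting arrays have lengths at most
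\[ D^{\Delta_{k_0+k_i}+cT_i+O(\gamma)}\le D^{\kappa+O(\gamma)} . \]
Color the positions at random with colors 1 and 2, and keep in array $i$ only the tuples whose last $k_i$ positions have color $i$. Every match then has $k$ distinct positions. We run the join in parallel for $\lceil\log D\rceil$ colorings, so that w.h.p.\ each ordered salient $k$-tuple gives a match under one of them.

It remains to count matches. For $k$ irrelevant columns, the expected number of indices accepted by both parts in one block is at most
\[ M\exp\Big(-N_0\big[I_{k_0}+I(X_{A_1};X_{A_0},Y,U|\theta)+I(X_{A_2};X_{A_0},Y,U|\theta)-3\gamma\big]\Big). \]
This follows by drawing the columns of $A_0$, then the codeword, and then the columns of $A_1$ and of $A_2$. The last two informations sum to
\[ (k_1+k_2)h-H(X_{A_1},X_{A_2}|X_{A_0},V,U)-T_3 , \]
so the bound equals $e^{N_0(T_3-I_k+O(\gamma))}$. Multiply over the blocks and apply \eqref{eq:transfer}. W.h.p.\ the matches with fewer than $j^*$ salient columns number at most
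\[ D^{\Delta_k+cT_3+O(\gamma)}\le D^{\kappa+O(\gamma)} . \]
We apply Lemma \ref{lem:join}(ii) with $n=D^{\kappa+O(\gamma)}$, in one of two ways.

If $k<j^*$, this count includes all matches. Declaring good the matches of one salient tuple at a time shows that w.h.p.\ every salient $k$-tuple is output. Keep the first $m+1$ entries of each output, delete the atypical tuples and compact using (P1). This gives $\mathcal L_{m+1}$.

If $k\ge j^*$, call a match good if it has at least $j^*$ salient columns. W.h.p.\ a good match is output. Select any typical subtuple of length $j^*$ from the output. It is salient by (P2). This case occurs at the latest when $m=j^*-1$.

\subsubsection*{Completing the support}

Given a salient $j$-tuple with $j^*\le j<K$, test all $D$ columns in parallel and select one that extends it to a typical tuple. Such a column exists, and it is salient by (P2). After at most $K$ rounds we have $S$. The circuit has a bounded number of stages, each of constant depth and size $D^{\kappa+O(\gamma)}$. Taking $\gamma$ small completes the proof. \qed

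\subsection*{Proof of Theorem \ref{thm:peak}}

For the merge $(0,m,1)$ with constant $U$, we have $T_1=T_2=0$ and $T_3=I_{m+1}-I_m-I_1$. The three terms of \eqref{eq:cost} are $\Delta_m$, $\Delta_1$ and $\Delta_m+\Delta_1$. This gives the upper bound.

For the lower bound we may assume $\Delta^*>2$. Let $\Delta_{j_0}=\Delta^*$ and $m=\lfloor j_0/2\rfloor$, so that $1\le m<j^*$. A merge crossing $m$ has $m<k\le2m$. For such $k$, concavity gives $\Delta_k\ge(k/j_0)\Delta^*\ge\Delta^*/2$.

For general alphabets, \eqref{eq:first} still holds, because it uses only the law of large numbers for the likelihood ratio in \eqref{eq:typ}. The first node with $|\Dep|>m$ has $|\Dep|\le2m$. By \eqref{eq:first} and a union bound over $O(D^{\Delta^*/2-\epsilon/2})$ nodes, w.h.p.\ there is no such node. The last step of the necessity proof is unchanged. \qed

\subsection*{Proof of Theorem \ref{thm:linear}}

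Write $\Lambda=\log(D/K)\ge\delta\log D$. Center and standardize the observed variables and $Y$ given $\theta$, and let $y$ be the standardized observation vector. Given $V^N$, the irrelevant columns are standard Gaussian. The salient columns have mean $\sqrt{r/K}\,y$, and their rows are independent with covariance $\Sigma=\mathrm{Id}-\frac rK\mathbf 1\mathbf 1^\top$.

Split each salient column into its coordinate $t_a$ along $y$ and its orthogonal part $\zeta_a$. Then $t\sim\mathcal N(\tau\mathbf 1,\Sigma)$, where $\tau^2=r\|y\|^2/K$. Independently, $\zeta$ has $N-1$ independent $\mathcal N(0,\Sigma)$ rows.

\subsubsection*{Part (a)}

Select the columns whose coordinate along $y$ exceeds $\sqrt{(2+\epsilon)\Lambda}$. The expected number of irrelevant columns selected is at most $De^{-(1+\epsilon/2)\Lambda}=o(K)$. W.h.p.\ $\tau^2\ge(2+2\epsilon-o(1))\Lambda$, so each salient column is missed with probability $o(1)$.

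\subsubsection*{Part (b)}

Condition on $V^N$. W.h.p.\ $\tau^2\le(2-\epsilon)\Lambda$. As in the necessity proof, append a circuit that outputs one index $\hat k$, and pass to at most $D^C$ binary nodes. This time plant the columns at uniform distinct positions.

A few salient columns may be easy to recognize. Let $\mathcal O=\{a:t_a>\tau+\Lambda^{1/4}\}$. Since $E|\mathcal O|\le Ke^{-\sqrt\Lambda/2}$, w.h.p.\ $|\mathcal O|\le K/\Lambda$. Write the items of $\mathcal O$ permanently into the background, and define $\Dep(g)$ with respect to the other items. We claim that for every fixed $j\geq1$, every node $g$ and every $A$ of size $j$,
\begin{equation}\label{eq:gauss}
\Pr\big[\Dep(g)=A,\ |\mathcal O|\le K/\Lambda\big]\le D^{-j}e^{j\tau^2/2+o(\Lambda)} .
\end{equation}

This event implies the event $\mathcal F$ that $A\cap\mathcal O=\emptyset$, $|\mathcal O|\le K/\Lambda$ and $g[Z_A]$ depends on all its variables. The event $\mathcal F$ involves only $t$, $\zeta_{A\cup\mathcal O}$, $\pi_{A\cup\mathcal O}$ and $B$. Define a law $P_0$ of these variables as follows. The $t_a$ with $a\notin A$ are IID $\mathcal N(\tau,1)$. The orthogonal parts indexed by $\mathcal O\setminus A$ have their true joint law. The columns indexed by $A$ are independent standard Gaussian vectors. The positions and $B$ are unchanged. After hard-wiring the items of $\mathcal O\setminus A$, Lemma \ref{lem:junta} gives $P_0(\mathcal F)\le D^{-j+o(1)}$.

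On $\mathcal F$ the likelihood ratio $dP/dP_0$ is a product $\ell_t\ell_\zeta$. The density of $\mathcal N(\tau\mathbf1,\Sigma)$ with respect to $\mathcal N(\tau\mathbf 1,\mathrm{Id})$ is at most $(1-r)^{-1/2}$. Since $A\cap\mathcal O=\emptyset$,
\[ \ell_t\le(1-r)^{-1/2}\prod_{a\in A}e^{\tau t_a-\tau^2/2}\le e^{j\tau^2/2+o(\Lambda)} . \]
Given $t$, the row covariances of $\zeta_{A\cup\mathcal O}$ under $P$ and $P_0$ differ by $r/K$ in $j^2+2j|\mathcal O|$ entries. Both have all eigenvalues at least $1-r$. So their relative eigenvalues $1+e_i$ satisfy $\sum_ie_i^2=O((1+|\mathcal O|)/K^2)=o(1/K)$. For fixed $p>1$, Gaussian integration gives
\[ \log E_0[\ell_\zeta^p\,|\,t]=-\frac{N-1}2\sum_i\Big[(p-1)\log(1+e_i)+\log\big(1-(p-1)e_i\big)\Big]=O\Big(N\sum_ie_i^2\Big)=o(\Lambda). \]
By H\"older's inequality, $P(\mathcal F)\le e^{j\tau^2/2+o(\Lambda)}P_0(\mathcal F)^{1-1/p}$. Since $p$ is arbitrary, \eqref{eq:gauss} follows.

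Summing \eqref{eq:gauss} over at most $K^j$ sets gives
\[ \Pr\big[|\Dep(g)|=j,\ |\mathcal O|\le K/\Lambda\big]\le e^{-j\epsilon\Lambda/2+o(\Lambda)}\le D^{-j\epsilon\delta/2+o(1)} . \]
Choose a constant $m$ with $m\epsilon\delta/2>C$. W.h.p.\ no node has $m<|\Dep|\le2m$, and hence none has $|\Dep|>m$. W.h.p.\ no bit of $\hat k$ has $1\le|\Dep|\le m$.

So w.h.p.\ $\hat k$ equals the output obtained when only $\mathcal O$ is planted. That output is the position of another salient item with probability at most $K/(D-K)$. Averaging over the order used to select $\hat k$ gives $E[\ov]\le o(1)+E|\mathcal O|/K=o(1)$.

\subsubsection*{Part (c)}

Let $\imath(S')$ be the information density between $Y^N$ and the observed columns of $S'$ given $\theta^N$, computed as if these columns were salient. Output any $K$-set with $\imath(S')\ge N(I_K-\eta)$. Since $N/K\to\infty$, a Chernoff bound shows that w.h.p.\ $|\imath(A)-NI_{|A|}|\le N\eta$ for all $2^K$ sets $A\subseteq S$. On this event $S$ qualifies.

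By Markov's inequality over its irrelevant columns, a set with $i$ wrong elements then qualifies with probability at most $e^{-N(I_K-I_{K-i}-2\eta)}$. There are at most $e^{i\Lambda+O(K)}$ such sets. Also $I_K-I_{K-i}\ge iI_K/K$ and $NI_K\ge(1+\epsilon)K\Lambda$. For any fixed $\alpha>0$, a small $\eta$ therefore excludes all $i\ge\alpha K$ w.h.p. Let $\alpha$ and $\eta$ tend to zero slowly. \qed

\subsection*{Proof of Theorem \ref{thm:parity}}

Here $\Delta_j=j$ for $j<K$, and $j^*=K$. For $m<\lceil K/2\rceil$, the merge $(0,m,1)$ costs at most $m+1$. Every larger $m$ is crossed by the balanced merge $(0,\lceil K/2\rceil,\lfloor K/2\rfloor)$. A merge crossing $K-1$ has $k=K$, so it costs at least $\lceil K/2\rceil$.

Let $\chi_i=\prod_{a\in A_i}X_a$. If $\varrho=1$, the choice $U=\chi_1$ in the balanced merge gives $T_1=T_2=T_3=0$. This proves the first claim.

For a merge with $k=K$, put $a_i=cI(U;X_{A_i}|X_{A_0},V)$ and $a=cI(U;X_{A_1},X_{A_2}|X_{A_0},V)$. The three terms of \eqref{eq:cost} are
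\[ k_0+k_1+a-a_1,\qquad k_0+k_2+a-a_2,\qquad K+a-a_1-a_2 . \]
Given $(X_{A_0},V)$, the two blocks consist of the signs $\chi_1,\chi_2$, which have correlation $\pm\varrho$, and further independent uniform signs. The two-function hypercontractive inequality $E[fg]\le\|f\|_{1+\varrho}\|g\|_{1+\varrho}$ holds for such a pair \cite{odonnell}. Its entropic form \cite{nair} gives $a_1+a_2\le(1+\varrho)a$. Averaging the three terms with weights proportional to $\varrho,\varrho,1-\varrho$ shows that the cost is at least $K/(1+\varrho)$.

For even $K$, use the balanced merge. Let $U$ be a sign with conditional mean $\eta(\chi_1+Y\chi_2)$, where $c\eta^2=K/(1+\varrho)^2$. As $c\to\infty$, a second-order expansion gives $a\to K/(1+\varrho)$ and $a_i\to K/2$. All three terms then tend to $K/(1+\varrho)$. \qed

\end{document}
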